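\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\mathcal{N}_\epsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{The Dimension of a Filter and the Critical Level of Cell-wise Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the Independent Contamination Model, each cell of an observation is replaced, with probability at most $\epsilon$, by the corresponding cell of an outlier vector with arbitrary distribution. Depth filters inspect margins of any dimension $d$, and we determine what can be gained by raising $d$. For correlated normal data, the smallest bias obtainable from the $d$-variate margins is of order $\epsilon^d$. When $\epsilon$ is fixed and $d$ grows, there is a phase transition. For a chain of variables with weak neighbour correlation $\rho$, the critical contamination level is asymptotically $\sqrt{8/(\pi e)}\,\rho$. Above it, every location estimate has bias at least of order $\epsilon$, however many variables are observed. Below it, the bias decreases geometrically in $d$, at a rate which we identify. When the scatter matrix is also unknown and $\epsilon$ is at most a small multiple of $\rho$, all the parameters can be estimated consistently as the numbers of cases and variables grow. This covers every ARMA correlation structure other than white noise.
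\end{abstract}

\section{Introduction}
\label{sec:introduction}

Under the Tukey--Huber model, a fraction $\eta$ of the rows of a data matrix comes from an arbitrary distribution, and a bias of order $\eta$ cannot be avoided. Under the Independent Contamination Model (ICM) of \citet{Alqallaf2009}, single cells are replaced independently with probability $\epsilon$. A row of length $p$ is then clean with probability only $(1-\epsilon)^p$, so a large dimension is usually regarded as the main difficulty.

Filters were designed for this situation. Building on \citet{Gervini2002}, \citet{Agostinelli2015} flag cells by comparing each univariate empirical distribution with a reference distribution. \citet{Leung2017} add a bivariate step. \citet{Saraceno2019} use depth functions to define a filter in every dimension $1\le d\le p$, and suggest running filters of increasing dimensions in sequence. Their consistency results concern clean data. The suggestion raises a question about contaminated data: how much more do the margins of dimension $d$ reveal as $d$ increases, and do they eventually determine the clean distribution?

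The closest results known to us are the following.
\begin{itemize}
\item Under the model used here, \citet{Loh2018} estimate the covariance matrix from pairs of variables, with entrywise error of order $\epsilon+\sqrt{\log p/n}$. Low-dimensional margins are also the basis of the estimates of \citet{Ghosh2026}.
\item \citet{Lounici2023} prove a minimax lower bound of order $\epsilon$ in operator norm, over covariance matrices restricted only by their effective rank.
\item \citet{Raymaekers2023} remark that additional correlated variables may help to locate outlying cells. In information theory, \citet{Noetzel2014} identify a discrete source from copies passed through unknown independent channels. The ICM is different in that the outlying values may depend on each other in any way.
\end{itemize}

We answer the question for normal data. For fixed $d$, each additional connected variable gains exactly one power of $\epsilon$ (Proposition \ref{prop:fixed}). This does not settle what happens at a fixed $\epsilon$, because the argument uses cumulants of the outliers, which can grow like $d!$. Our two main results concern that regime.
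\begin{itemize}
\item Theorem \ref{thm:threshold} treats location for a weakly correlated chain with neighbour correlation $\rho$. Put
\[
c_*=\sqrt{8/(\pi e)}=0.9678\ldots,\qquad q=\epsilon/(c_*\rho).
\]
If $q>1$, a bias of order $\epsilon$ is unavoidable for every $p$. If $q<1$, the optimal bias from $d$-variate margins is of order $\epsilon\,(q+o(1))^d$.
\item Theorem \ref{thm:consistency} treats unknown location and scatter, with exponentially decaying correlations that need not be weak. Below a positive level that does not depend on $p$, the term $\epsilon$ in the error is replaced by $e^{-cp}$, at the price of a slower polynomial rate in $n$. Case-wise outliers are allowed as well.
\end{itemize}
So consistent estimation is possible when almost every row is contaminated, even if each variable is correlated with only two others.

Section \ref{sec:margins} gives the framework and two general tools. Section \ref{sec:fixed} deals with fixed $d$. Section \ref{sec:growing} contains the main results, Section \ref{sec:examples} applies them to autoregressive models and to time series, and Section \ref{sec:conclusions} discusses their limits.

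\section{Estimates based on $d$-variate Margins}
\label{sec:margins}

\begin{definition}
For a distribution $F$ on $\mathbb{R}^p$ and $0<\epsilon\le1/2$, let $\Nb(F)$ be the set of distributions of the vectors with entries
\[
X_j=(1-B_j)Y_j+B_jZ_j ,\qquad j=1,\dots,p.
\]
Here $\vect Y\sim F$, $\vect Z$ has an arbitrary distribution $G$ on $\mathbb R^p$, $B_j$ is Bernoulli with an arbitrary parameter $\epsilon_j\le\epsilon$, and $\vect Y,\vect Z,B_1,\dots,B_p$ are independent.
\end{definition}

We observe $n$ independent rows from $(1-\eta)P+\eta\tilde P$, where $P\in\Nb(F)$ and $\tilde P$ is arbitrary. Their empirical distribution is $\hat F_n$. A model $\mathcal M$ is a set of nonsingular normal distributions. We denote means, standard deviations and correlations by $\mu_j,\sigma_j,r_{jk}$, and use primes for the quantities attached to a second distribution. The loss is
\[
\err(F,F')=1\wedge\max_{j,k}\max\Big\{\frac{|\mu'_j-\mu_j|}{\sigma_j},\ \Big|\frac{\sigma'_j}{\sigma_j}-1\Big|,\ |r'_{jk}-r_{jk}|\Big\}.
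\]
Let $\|P-P'\|_{(d)}$ be the largest Kolmogorov distance between corresponding margins of dimension at most $d$. Let $\|\cdot\|$ be the total variation norm. The letters $c,C$ denote positive constants that may change from line to line.

\begin{definition}
The $d$-variate modulus of $\mathcal M$ is
\[
\omega_d(\nu)=\sup\{\err(F,F'):F,F'\in\mathcal M,\ P\in\Nb(F),\ P'\in\Nb(F'),\ \|P-P'\|_{(d)}\le\nu\}.
\]
A $d$-variate estimate is any $\hat F\in\mathcal M$ that minimizes $\inf_{P\in\Nb(F)}\|\hat F_n-P\|_{(d)}$ over $F\in\mathcal M$, up to $1/n$.
\end{definition}

This is a minimum distance estimate in the sense of \citet{Donoho1988}. Like a filter, it compares empirical margins with reference margins, but the reference is allowed to be contaminated. The modulus is non-increasing in $d$.

\begin{proposition}
\label{prop:estimate}
With probability at least $1-e^{-t}$, every $d$-variate estimate satisfies
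\[
\err(F,\hat F)\le\omega_d\Big(2\eta+C\sqrt{(d\log(ep)+t)/n}\Big).
\]
\end{proposition}

\begin{proof}
The lower orthants of $\mathbb R^d$ have VC dimension $d$. So the Kolmogorov distance between an empirical margin and its expectation has mean at most $C\sqrt{d/n}$ \citep[Chapters 3 and 4]{Devroye2001}. The bounded differences inequality and a union bound over at most $p^d$ margins give $\|\hat F_n-P\|_{(d)}\le\eta+C\sqrt{(d\log(ep)+t)/n}$. Conclude by the triangle inequality.
\end{proof}

\begin{remark}
\label{rem:lower}
The converse is the usual two-point argument \citep{He1993,Chen2018}. Let $P\in\Nb(F)$ and $P'\in\Nb(F')$, and let the means differ by $\delta$ in some coordinate. If $\|P-P'\|_{(d)}=0$, every location functional of the $d$-variate margins has bias at least $\delta/2$ at $P$ or at $P'$. If $\|P-P'\|\le\max(\eta,1/n)$, every estimate errs by at least $\delta/2$, with probability at least $1/4$, under some admissible distribution. Two-step estimates use all the variables in their second step, so it is the latter bound that applies to them.
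\end{remark}

If $\|P-P'\|_{(2)}\le\nu$, then $\|F-F'\|_{(2)}\le4\epsilon+\nu$. Comparing medians, quartiles and quadrant probabilities gives the classical bound
\begin{equation}
\label{eq:crude}
\err(F,F')\le C(\epsilon+\nu).
\end{equation}
For the means and standard deviations, univariate margins suffice.

\subsection{A factorization of the contaminated distribution}

Fix a set $I$ of variables and test functions $u_j:\mathbb R\to[-1,1]$. We work with polynomials $R=\sum_{S\subset I}R_S\xi^S$ in commuting symbols $\xi_j$ subject to $\xi_j^2=0$, where $\xi^S=\prod_{j\in S}\xi_j$. Exponentials and logarithms are then finite series. Write $\langle R\rangle=R_I$ for the top coefficient. The norms $|R|_z=\sum_S|R_S|z^{|S|}$, $z>0$, are submultiplicative. Put
\[
M_P=\E_P\prod_{j\in I}\big(1+\xi_ju_j(X_j)\big),\qquad \log M_F=\sum_{S\ne\emptyset}\kappa_S\,\xi^S .
\]
The coefficient $\kappa_S$ is the joint cumulant of the $u_j(Y_j)$, $j\in S$. It is the integral of $\prod_{j\in S}u_j$ against the interaction measure of \citet{Streitberg1990},
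\begin{equation}
\label{eq:interaction}
\kappa_S(F)=\sum_{\{S_1,\dots,S_t\}}(-1)^{t-1}(t-1)!\,F_{S_1}\otimes\dots\otimes F_{S_t},
\end{equation}
where the sum runs over the partitions of $S$ and the $F_{S_i}$ are margins.

\begin{proposition}
\label{prop:factor}
If $P\in\Nb(F)$, then
\begin{equation}
\label{eq:product}
M_P(\xi)=M_F\big(((1-\epsilon_j)\xi_j)_j\big)\,M_G\big((\epsilon_j\xi_j)_j\big).
\end{equation}
Consequently $M_P=e^KW$, where
\[
K=\sum_{S\neq\emptyset}\pi_S\kappa_S\xi^S,\qquad W=\E\prod_{j\in I}(1+\xi_jy_j).
\]
Here $\pi_{\{j\}}=1-\epsilon$, $\pi_S=\prod_{j\in S}(1-\epsilon_j)$ for $|S|\ge2$, and the random variables $y_j=\epsilon_ju_j(Z_j)+(\epsilon-\epsilon_j)\E u_j(Y_j)$ satisfy $|y_j|\le\epsilon$.
\end{proposition}

\begin{proof}
Averaging over the $B_j$ replaces $u_j(X_j)$ by $(1-\epsilon_j)u_j(Y_j)+\epsilon_ju_j(Z_j)$. Since $1+\xi_j(a+b)=(1+\xi_ja)(1+\xi_jb)$ and $\vect Y,\vect Z$ are independent, we obtain \eqref{eq:product}. Then move $\prod_j(1+(\epsilon-\epsilon_j)\kappa_{\{j\}}\xi_j)$ from the first factor to the second.
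\end{proof}

For two variables, \eqref{eq:product} amounts to the covariance identity noted by \citet{Loh2018}. We shall repeatedly use
\begin{equation}
\label{eq:top}
\langle WR\rangle=\E\sum_SR_S\prod_{j\in I\setminus S}y_j,\qquad
|\langle WR\rangle|\le z^{-|I|}|R|_z\quad(z\le1/\epsilon).
\end{equation}
In the upper bounds, the tests will be indicators of half-lines $(-\infty,t]$ and left-continuous versions of $\sign(x)$ and $\sign(x^2-1)$. For these,
\begin{equation}
\label{eq:tests}
|M_P-M_{P'}|_1\le 6^{|I|}\,\|P-P'\|_{(|I|)} .
\end{equation}

\subsection{Contaminations that hide a shift}

\begin{proposition}
\label{prop:mask}
Suppose that $F$ and $F'$ give the same joint distribution to the variables other than $j$, and put $\Delta_S=\kappa_S(F')-\kappa_S(F)$. If $\sum_{|S|\le d}\epsilon^{-|S|}\|\Delta_S\|\le1$, there are $P\in\Nb(F)$ and $P'\in\Nb(F')$ with
\[
\|P-P'\|_{(d)}=0,\qquad \|P-P'\|\le\sum_{|S|>d}\|\Delta_S\| .
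\]
\end{proposition}

\begin{proof}
We have $\Delta_S=0$ unless $j\in S$. Since $\xi_j^2=0$, it follows that $M_{F'}=M_F(1+\sum_S\Delta_S\xi^S)$, where $\Delta_S$ is integrated against the tests. Moreover, integrating out any one coordinate of $\Delta_S$ gives zero.

Let $\lambda=(1-\epsilon)/\epsilon$. Choose probabilities $w_S\ge\lambda^{|S|}\|\Delta_S\|$ on the sets with $|S|\le d$ and $\Delta_S\ne0$. (If there are none, take $G'$ arbitrary.) Draw an infinite sequence of independent pairs, each made of a set $S$ chosen with probability $w_S$ and a point of $\mathbb R^S$ with distribution $|\Delta_S|/\|\Delta_S\|$. Give each coordinate its value in the first pair whose set contains it, or $0$ if there is none. Call the resulting distribution $G'$. Conditioning on the first pair gives
\[
G'=\sum_Sw_S\frac{|\Delta_S|}{\|\Delta_S\|}\otimes G'_{S^c}.
\]
Hence $G=G'+\sum_{|S|\le d}\lambda^{|S|}\Delta_S\otimes G'_{S^c}$ is a probability distribution, and $M_G=M_{G'}(1+\sum_{|S|\le d}\lambda^{|S|}\Delta_S\xi^S)$.

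Build $P,P',P''$ from $(F,G)$, $(F',G')$, $(F,G')$, with all rates equal to $\epsilon$. By \eqref{eq:product},
\[
M_{P'}-M_P=M_{P''}\sum_{|S|>d}(1-\epsilon)^{|S|}\Delta_S\xi^S
\]
for all tests. The coefficients of degree at most $d$ vanish, and the top coefficient gives $P'-P=\sum_{|S|>d}(1-\epsilon)^{|S|}\Delta_S\otimes P''_{S^c}$.
\end{proof}

\section{Margins of Fixed Dimension}
\label{sec:fixed}

\begin{proposition}
\label{prop:fixed}
Fix a nonsingular normal $F$, a variable $j$ and an integer $d$. Let $k$ be the minimum of $d$ and the size of the component of $j$ in the graph of nonzero correlations. Consider the normal $F'$ for which some $P\in\Nb(F)$ and $P'\in\Nb(F')$ have the same $d$-variate margins. As $\epsilon\to0$, the supremum of $|\mu_j'-\mu_j|$ over these $F'$ is of exact order $\epsilon^k$.
\end{proposition}

\begin{proof}
Take a connected set $S\ni j$ of size $k$, and indicators of half-lines as tests. Taking logarithms in Proposition \ref{prop:factor} shows that the distribution functions of $\pi_S\kappa_S(F)$ and $\pi'_S\kappa_S(F')$ differ uniformly by $O(\epsilon^k)$. By \eqref{eq:crude}, both triples $(\pi_S,\vect\mu_S,\vect\Sigma_S)$ and $(\pi'_S,\vect\mu'_S,\vect\Sigma'_S)$ tend to $(1,\vect\mu_S,\vect\Sigma_S)$. The distribution function is a smooth function of the triple in the supremum norm. So the upper bound follows if its derivative at that point is injective.

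By \eqref{eq:interaction}, the Fourier transform of a directional derivative is $e^{i\vect t^\top\vect\mu_S}$ times a sum, over partitions, of polynomials multiplied by exponentials of quadratic forms. As $S$ is connected, only the one-block partition has the form $-\vect t^\top\vect\Sigma_S\vect t/2$. Exponentials of distinct real quadratic forms are linearly independent over the polynomials, as one sees from their growth along generic lines. If the derivative vanishes, so does the polynomial $\dot\pi+i\vect t^\top\dot{\vect\mu}-\vect t^\top\dot{\vect\Sigma}\vect t/2$ of that partition. This proves injectivity.

For the lower bound, shift $\mu_j$ by $\delta$. Then $\|\Delta_S\|=O(\delta)$. Also $\Delta_S=0$ unless $S$ lies in the component of $j$, because mixed cumulants of independent groups vanish. Proposition \ref{prop:mask} applies with $\delta=c\epsilon^k$.
\end{proof}

\section{Margins of Growing Dimension}
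\label{sec:growing}

To keep $\epsilon$ fixed we must avoid the logarithm of $W$. We use \eqref{eq:top} instead, with tests for which the sum inside the expectation can be controlled for every value of the $y_j$.

\subsection{Diagrams on a chain}

Let $\varphi$ be the standard normal density and $\He_v$ the Hermite polynomials, so that
\[
\int|\He_v|\varphi\le\sqrt{v!},\qquad \int|\He_2|\varphi=\int|\varphi''|=4\varphi(1)=c_* .
\]
For a loopless multigraph $g$ with multiplicities $g_{jk}$, put $r^g/g!=\prod_{j<k}r_{jk}^{g_{jk}}/g_{jk}!$. The multinomial theorem gives
\begin{equation}
\label{eq:multinomial}
(\deg j)!\le\prod_{k}g_{jk}!\,w_{jk}^{-g_{jk}}\qquad\text{whenever } w_{jk}\ge0,\ \sum_kw_{jk}\le1 .
\end{equation}
Suppose that $F$ is standardized and $\bar r=\max_j\sum_{k\ne j}|r_{jk}|<1$, as will always be the case below. Then $\kappa_S(F)$ has the density
\begin{equation}
\label{eq:diagram}
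\sum_{g\text{ connected on }S}\frac{r^g}{g!}\prod_{j\in S}\He_{\deg j}(t_j)\varphi(t_j).
\end{equation}
Indeed, the sum over all $g$ converges absolutely in $L^1$, by \eqref{eq:multinomial} with $w_{jk}=|r_{jk}|/\bar r$, and has the Fourier transform of $F_S$. This is the Kibble--Slepian formula \citep{Slepian1972}. The logarithm then retains the connected graphs. Differentiation $\partial_j$ with respect to $\mu_j$ raises the Hermite index at $j$ by one.

We bound such sums in an abstract form. Consider integer sites, edge weights $x_{jk}$, site weights $b_j(v)$ and vacancy weights $y_j$. Assume that $0<\rho\le\gamma\le36^{-2}$ and
\begin{equation}
\label{eq:C}
\begin{gathered}
\rho\le|x_{j,j+1}|\le\gamma,\qquad |x_{jk}|\le\rho\gamma^{k-j-1}\quad(k\ge j+2),\\
|b_j(v)|\le\sqrt{v!},\qquad |y_j|\le2\rho .
\end{gathered}
\end{equation}

\begin{definition}
Prescribe $v_j\ge0$ legs at each site of an interval $[i,k]$. A diagram is a nonempty set $A\subset[i,k]$ of occupied sites, containing all the sites with legs, together with a loopless multigraph $g$ on $A$. Its weight is
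\[
\frac{x^g}{g!}\prod_{j\in A}b_j(\deg j+v_j)\prod_{j\in[i,k]\setminus A}y_j .
\]
An edge is short if it has length one, and long otherwise. A bond $(j,j+1)$ is bad if it is crossed by a long edge or by at least two edges. It is simple if it is crossed by one short edge and no other edge.
\end{definition}

Write $\Pi_{ik}=\prod_{j=i}^{k-1}|x_{j,j+1}|$. In this subsection $C$ is an absolute constant.

\begin{lemma}
\label{lem:count}
Assume \eqref{eq:C} and prescribe $v$ legs in all. The diagrams on $[i,k]$ with at most $t$ components and at least $N$ bad bonds have total absolute weight at most
\[
C^{k-i+1}\,2^{v/2}\sqrt{v!}\;\rho^{1-t}\,\gamma^{N/4}\,\Pi_{ik}.
\]
\end{lemma}

\begin{proof}
Use $(a+b)!\le2^{a+b}a!\,b!$ and \eqref{eq:multinomial} with $w_{jl}=3^{-|j-l|}$. A diagram with $n_2$ vacant sites then has absolute weight at most
\[
2^{v/2}\sqrt{v!}\,(2\rho)^{n_2}\prod_{j<l}\big(2\cdot3^{l-j}|x_{jl}|\big)^{g_{jl}} .
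\]
Let $n_0$ bonds carry no short edge, and let there be $n_1$ long edges. The short edges split the occupied sites into $n_0+1-n_2$ intervals, which the long edges join into at most $t$ components. Thus $n_1+n_2\ge n_0+1-t$. Each long edge and each vacancy supplies a factor $\rho$, and we assign one such factor to each bond without a short edge. The weight is therefore at most
\[
2^{v/2}\sqrt{v!}\,12^{k-i+1}\rho^{1-t}\,\Pi_{ik}\,(18\gamma)^{\chi},\qquad
\chi=\sum_j(g_{j,j+1}-1)^++\sum_{l\ge j+2}(l-j-1)g_{jl}.
\]
There are at most $2\chi$ bad bonds, so $(18\gamma)^\chi\le\gamma^{N/4}2^{-\chi}$. Summing over each multiplicity separately,
\[
\sum_g2^{-\chi}\le\Big(3\prod_{l\ge1}(1-2^{-l})^{-1}\Big)^{k-i}.
\]
Finally, there are at most $2^{k-i+1}$ occupied sets.
\end{proof}

The next two proofs cut diagrams at simple bonds. This device is borrowed from Ornstein--Zernike theory \citep[see][]{Campanino2003}.

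\begin{lemma}
\label{lem:sum}
For $0<h\le1/2$ there are $\gamma(h)>0$ and $C_h$ with the following property. Let $F$ be standardized, with $|r_{jk}|\le\rho\gamma^{|j-k|-1}$ for $j\ne k$ and $\rho\le\gamma\le\gamma(h)$. Put $z=e^{-h}/(c_*\rho)$. Then, for every $j$ and $v\in\{0,1,2\}$,
\[
\sum_{S\ni j}z^{|S|}\sum_{l_1,\dots,l_v\in S}\|\partial_{l_1}\cdots\partial_{l_v}\kappa_S(F)\|\le C_hz .
\]
\end{lemma}

\begin{proof}
Take $x_{jk}=\rho\gamma^{|j-k|-1}$, $b_j(v)=\int|\He_v|\varphi$ and $y_j=1/z\le2\rho$. By \eqref{eq:diagram}, it suffices to sum over connected diagrams on $[\min S,\max S]$ with legs at $l_1,\dots,l_v$, with an extra factor $z$ for each site of that interval.

Cut every simple bond, leaving a leg at each end. This produces $t\ge1$ connected blocks, all of whose inner bonds are bad. Attach a factor $\rho$ to each block. The weight of the diagram is then $\rho^{-1}$ times the product of the weights of its blocks. By Lemma \ref{lem:count}, the blocks with $k$ inner bonds and at most four prescribed legs have total weight at most $C^{k+1}\gamma^{k/4}$.

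Call a block special if it is first, last, or contains one of $j,l_1,\dots,l_v$. There are at most five special blocks. For each, the sum over its shapes and over the positions of the marked sites is at most $C$. A one-site block that is not special has weight $\rho zc_*=e^{-h}$. So the sum over the shapes of a non-special block is at most $e^{-h}+C\gamma^{1/4}\le e^{-h/2}$. The marked sites can be allocated to blocks in at most $t^3$ ways, and the position of $j$ fixes the translation. The total is at most $C\rho^{-1}\sum_tt^3e^{-h(t-5)/2}$.
\end{proof}

In particular, take $\rho=\gamma$ and $h=1/2$. If $d$ variables have $|r_{jk}|\le\gamma^{|j-k|}$ with $\gamma$ small, then for any tests
\begin{equation}
\label{eq:K}
|K|_1\le Cd,\qquad |e^{-K}|_1\le C^d .
\end{equation}

For $i\le l\le d$, let $Q_{il}$ be the total weight of the connected diagrams on $[i,d]$ with a single leg, at $l$. Put $Q_i=Q_{ii}$, so that $Q_d=b_d(1)$, and put $U_i=|x_{i,i+1}Q_{i+1}|$ for $i<d$.

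\begin{lemma}
\label{lem:string}
There is an absolute constant $C_1$ with the following property. Assume \eqref{eq:C} and $\theta:=C_1\gamma^{1/4}\le1/2$. Suppose that, for some $\beta\ge1/2$,
\[
|b_j(1)|\le\gamma,\quad|b_j(2)|\ge\beta\quad(j<d),\qquad|b_d(1)|\ge\tfrac12,\qquad|y_j|\le(1-\theta)\beta\rho\quad(j\le d).
\]
Then, for $i<d$:
\begin{itemize}
\item[(a)] $Q_i=(1+\theta_i)\,b_i(2)\,x_{i,i+1}Q_{i+1}$ with $|\theta_i|\le\theta$. In particular, the sign of $Q_i$ does not depend on the $y_j$.
\item[(b)] $|Q_{il}|\le C^{l-i}U_i$ for $l>i$.
\item[(c)] If $b_j(v)=0$ for all odd $v$ and $j<d$, then $\sum_{l>i}|Q_{il}-y_iQ_{i+1,l}|\le\theta|Q_i|$.
\item[(d)] Multiply all the weights $x_{1k}$ by $s\in(0,1]$. The new $Q_{1l}$, $l>1$, satisfy (b) with the old $U_1$. The new $Q_1$ equals $s(1+\theta')b_1(2)x_{12}Q_2+b_1(1)y_2\cdots y_d$, with $|\theta'|\le\theta$.
\end{itemize}
\end{lemma}

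\begin{proof}
We argue by downward induction on $i$, and set $U_d=1$. By (a) for the larger indices, $U_k\le4|Q_k|$ and $|y_{k+1}\cdots y_d|\le2|Q_k|$ for $k>i$. It follows that, for $k\ge i$,
\begin{equation}
\label{eq:induction}
|y_{k+1}\cdots y_d|\le4U_k,\qquad\Pi_{ik}U_k\le4^{k-i}U_i .
\end{equation}

Classify the diagrams in $Q_{il}$ by the first $k\ge l$ such that $(k,k+1)$ is not bad, with $k=d$ if there is none. If this bond is simple, it is a bridge, and its edge together with everything to its right sums to $x_{k,k+1}Q_{k+1}$. Otherwise all sites after $k$ are vacant, and they contribute $y_{k+1}\cdots y_d$. What remains is a connected diagram on $[i,k]$ with one or two legs and at least $k-l$ bad bonds. By Lemma \ref{lem:count} and \eqref{eq:induction}, class $k$ contributes at most
\begin{equation}
\label{eq:class}
C^{k-i+1}\gamma^{(k-l)/4}\,U_i
\end{equation}
in absolute value. Summing over $k$ proves (b).

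For $l=i$, class $i$ contributes exactly $b_i(2)x_{i,i+1}Q_{i+1}+b_i(1)y_{i+1}\cdots y_d$. The second term is at most $4\gamma U_i$, and the other classes add at most $C\gamma^{1/4}U_i$. This proves (a) for $C_1$ large.

For (c), note that $Q_{il}-y_iQ_{i+1,l}$ is the sum over the diagrams in which $i$ is occupied. If such a diagram has nonzero weight, the sites $i,\dots,l-1$ have even degree. Each bond between $i$ and $l$ is then crossed by a positive even number of edges, and is bad. So \eqref{eq:class} holds with $\gamma^{(k-i)/4}$. Sum over $i<l\le k$ and use $U_i\le4|Q_i|$.

For (d), our bounds on the part in $[1,k]$ were bounds on absolute weights, and these are multiplied by $s^{\deg 1}\le1$. In $Q_1$, every diagram except the one with $A=\{1\}$ has $\deg1\ge1$, and the leading term has $\deg 1=1$.
\end{proof}

\subsection{The critical contamination level}

Let $\vect\Sigma$ be a known correlation matrix with
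\begin{equation}
\label{eq:chain}
|r_{j,j+1}|=\rho,\qquad|r_{jk}|\le\rho\gamma^{|j-k|-1}\quad(j\ne k),\qquad0<\rho\le\gamma .
\end{equation}
The model is $\mathcal M=\{N(\vect\mu,\vect\Sigma):\vect\mu\in\mathbb R^p\}$.

\begin{theorem}
\label{thm:threshold}
Fix $h>0$ and $q>0$ with $q\ne1$. There are $\bar\gamma,c,C>0$, depending only on $q$ and $h$, such that the following holds for all $p$ whenever $\gamma\le\bar\gamma$.
\begin{itemize}
\item[(a)] If $q>1$ and $qc_*\rho\le\epsilon\le1/2$, then $c\epsilon\le\omega_p(0)\le\omega_1(0)\le C\epsilon$.
\item[(b)] If $q<1$, $\epsilon=qc_*\rho$ and $1\le d\le p/2$, then for all $\nu\ge0$
\[
c\,\epsilon\,(qe^{-h})^d\le\omega_d(\nu)\le C\epsilon\,(qe^{h})^d+C(C_0/\rho)^d\,\nu ,
\]
where $C_0$ is absolute. The lower bound holds for a pair with $\|P-P'\|_{(d)}=0$ and $\|P-P'\|\le\epsilon^d$.
\end{itemize}
\end{theorem}

The constant $c_*$ has a simple origin. Along a path in \eqref{eq:diagram}, each further variable multiplies the clean interaction by $\rho\int|\He_2|\varphi=c_*\rho$, while it multiplies the contribution of the outliers by $\epsilon$.

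\begin{proof}
We may assume $h\le\min(1/2,|\log q|/24)$. Since $h$ is arbitrary, it is enough to prove the upper bound with $e^{2h}$ in place of $e^h$. Let $z=e^{-h}/(c_*\rho)$. Constants may depend on $q$ and $h$, and $\bar\gamma$ is chosen last.

\emph{Lower bounds.} Shift one mean by $\delta$. Lemma \ref{lem:sum} gives $\sum_Sz^{|S|}\|\Delta_S\|\le C\delta z$, so
\[
\sum_{|S|\le d}\epsilon^{-|S|}\|\Delta_S\|\le C\delta z\max_{1\le k\le d}(\epsilon z)^{-k},\qquad
\sum_{|S|>d}\|\Delta_S\|\le C\delta z^{-d}.
\]
In case (a), $\epsilon z\ge1$, and Proposition \ref{prop:mask} applies with $d=p$ and $\delta=c\epsilon$. The upper bound in (a) is \eqref{eq:crude}. In case (b), $\epsilon z=qe^{-h}<1$, and Proposition \ref{prop:mask} applies with $\delta=c\epsilon(\epsilon z)^d$. It gives $\|P-P'\|\le\epsilon^d$.

\emph{Setting for the upper bound in (b).} Let $F=N(\vect0,\vect\Sigma)$, $F'=N(\vect\delta,\vect\Sigma)$, $\delta=\max_j|\delta_j|>0$ and $\|P-P'\|_{(d)}\le\nu$. The claim is trivial if $\nu>\rho$. Otherwise \eqref{eq:crude} gives $\delta\le C\rho$. Since $d\le p/2$, we can take $d$ consecutive variables, in increasing or decreasing order, and number them $1,\dots,d$ so that $|\delta_1|=\delta$. Use the tests
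\begin{equation}
\label{eq:u}
u_j(x)=\sign(x^2-1)\quad(j<d),\qquad u_d(x)=\sign(x).
\end{equation}
Take $x_{jk}=r_{jk}$ and $b_j(v)=(1-\epsilon'_j)\int u_j\He_v\varphi$, and let $y_j$ be the random variables that Proposition \ref{prop:factor} attaches to $P$. As $q<1$, Lemma \ref{lem:string}, including (c), applies for small $\gamma$ with $\beta=(1-\epsilon)c_*$. Put $V_i=\sum_{l\ge i}\delta_lQ_{il}$.

\emph{Step 1: $\E V_i$ is small.} Work with $I=[i,d]$, of size $k=d-i+1$. By the symmetry $\vect Y\mapsto-\vect Y$, the cumulant $\kappa'_S$ is an odd function of $\vect\delta$ if $d\in S$, and an even function otherwise. In particular, $\kappa_S=0$ if $d\in S$. Hence $K'-K=T+T_1+T_2$, where
\[
T=\sum_{S\ni d}\pi'_S\kappa'_S\xi^S,\quad
T_1=\sum_{S\not\ni d}(\pi'_S-\pi_S)\kappa_S\xi^S,\quad
T_2=\sum_{S\not\ni d}\pi'_S(\kappa'_S-\kappa_S)\xi^S .
\]
Let $\dot T$ be the part of $T$ that is linear in $\vect\delta$. Taylor's formula and Lemma \ref{lem:sum} give
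\[
|T-\dot T|_z+|T_2|_z\le Cdz\delta^2 .
\]
In $T_1$, singletons do not contribute, and $|\pi'_S-\pi_S|\le|S|\epsilon$. The graphs that contribute to its cumulants have only even degrees, so all the bonds they span are bad. Lemma \ref{lem:count}, with vacancy weights $\epsilon$, gives
\[
|T_1|_{1/\epsilon}\le d\sum_{l\ge1}(l+1)C^{l+1}\gamma^{l/4}(\rho/\epsilon)^l\le hd .
\]

Put $R=e^{-K}(M_P-M_{P'})$. Since $T^2=0$, we have $W=W'e^{T_1+T_2}(1+T)+R$. Multiplying by $1-T$ and rearranging,
\[
WT=W-W'e^{T_1}-W'e^{T_1}(e^{T_2}-1)-R(1-T).
\]
Take top coefficients. By \eqref{eq:top} and \eqref{eq:diagram}, $\langle W\dot T\rangle$ equals $\E V_i$, apart from the factor $\pi'_{\{d\}}$ in the term $S=\{d\}$, which causes an error of at most $\epsilon^k$. Bound the first two terms on the right by \eqref{eq:top} with $1/\epsilon$ in place of $z$. Bound the third term and $W(T-\dot T)$ by \eqref{eq:top}, and the last term by \eqref{eq:tests} and \eqref{eq:K}. Provided that $dz\delta^2\le1$, we obtain
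\begin{equation}
\label{eq:EV}
|\E V_i|\le Ce^{hd}\big(\epsilon^k+d\delta^2z^{1-k}\big)+C_2^d\,\nu
\end{equation}
with $C_2$ absolute. On the other hand, Lemma \ref{lem:string}(a) gives
\begin{equation}
\label{eq:EQ}
|\E Q_i|\ge\tfrac12(e^{-h}c_*\rho)^{k-1}.
\end{equation}

\emph{Step 2: the other shifts cannot cancel $\delta_1$.} Let $\Xi_i=V_i/Q_i$ and $t_i=y_iQ_{i+1}/Q_i$. By Lemma \ref{lem:string}(a) and (c),
\begin{equation}
\label{eq:recursion}
|\Xi_i-\delta_i-t_i\Xi_{i+1}|\le\theta\delta,\qquad
|t_i|\le\bar q\sqrt{\frac{1-\theta}{1+\theta}},\qquad\bar q=\frac{1+q}2,
\end{equation}
for $\gamma$ small. Since $\Xi_d=\delta_d$, this gives $|\Xi_i|\le2\delta/(1-\bar q)$.

As $Q_i$ has a fixed sign, $Q_i/\E Q_i$ is a probability density. Let $\E_i$ and $\|\cdot\|_i$ be the corresponding expectation and $L^2$ norm. The $i$-th density is at most $(1+\theta)/(1-\theta)$ times the next one. So \eqref{eq:recursion} yields
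\[
\|\Xi_i-\delta_i\|_i\le\bar q\,\|\Xi_{i+1}\|_{i+1}+\theta\delta .
\]
The mean is the best constant approximation in $L^2$, so $\|\Xi_i\|_i\le|\E_i\Xi_i|+\|\Xi_i-\delta_i\|_i$. Also $\delta=|\delta_1|\le|\E_1\Xi_1|+\|\Xi_1-\delta_1\|_1$. Iterating $i_0<d$ times,
\[
\delta\le\sum_{i\le i_0}\frac{|\E V_i|}{|\E Q_i|}+\frac{\theta+2\bar q^{\,i_0}}{1-\bar q}\,\delta .
\]
Choose $i_0=i_0(q)$ so that the last term is at most $\delta/2$ for small $\gamma$. By \eqref{eq:EV} and \eqref{eq:EQ},
\begin{equation}
\label{eq:final}
\delta\le C\big\{\epsilon(qe^{2h})^d+d\delta^2e^{3hd}+(C_0/\rho)^d\nu\big\}
\qquad\text{if } d>i_0\text{ and } dz\delta^2\le1 .
\end{equation}

\emph{Step 3: removing the quadratic term.} For $d\le i_0$, \eqref{eq:crude} suffices. Let $d_*=\lceil4\log(1/\delta)/\log(1/q)\rceil$. This exceeds $i_0$ for small $\gamma$, because $\delta\le C\rho\le C\gamma$. For $i_0<d\le d_*$ we have
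\[
dz\delta^2\le C\delta\log(1/\delta)\le1,\qquad d\delta^2e^{3hd}\le C\delta^{3/2}\log(1/\delta).
\]
So the middle term of \eqref{eq:final} can be absorbed in the left side, which gives the claim. For $d>d_*$, apply \eqref{eq:final} with $d_*$. The first term is then absorbed too, since $(qe^{2h})^{d_*}\le q^{d_*/2}\le\delta^2$. We obtain $\delta\le C(C_0/\rho)^{d_*}\nu$, which implies the claim.
\end{proof}

\begin{remark}
\label{rem:rate}
Below the critical level the rate is polynomial but slower than $n^{-1/2}$. Take $h<\log(1/q)$, put $\nu=\eta+\sqrt{\log n\log(ep)/n}$, and let $p\ge2\log n$. Optimizing the dimension in (b) shows that the $\lceil\log n\rceil$-variate estimate has error $O_P(\nu^\alpha)$. By Remark \ref{rem:lower}, no estimate has error of smaller order than $\max(\eta,1/n)^{\alpha'}$. Here
\[
\alpha=\frac{\log(1/q)-h}{\log\big(C_0/(\rho qe^h)\big)},\qquad\alpha'=\frac{\log(1/q)+h}{\log(1/\epsilon)},
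\]
and the constants may depend on $\rho$. As $\gamma\to0$ and then $h\to0$, both exponents are equivalent to $\log(1/q)/\log(1/\epsilon)$. This is therefore, asymptotically, the exponent of $\eta$ in the minimax bias when both kinds of outliers are present.
\end{remark}

\subsection{A consistent estimate of location and scatter}

We now let the scatter matrix be unknown and allow strong correlations.

\begin{definition}
Let $\gamma_0$ be the small absolute constant fixed in the proof below. For an integer $m\ge1$ and $0<\rho<1$, the model $\mathcal C(m,\rho)$ consists of the nonsingular normal distributions, with arbitrary means and variances, such that
\[
|r_{j,j+m}|\ge\rho\quad(j\le p-m),\qquad|r_{jk}|\le\rho\,\gamma_0^{|j-k|/m-1}\quad(|j-k|\ge2m).
\]
\end{definition}

\begin{theorem}
\label{thm:consistency}
There are absolute constants $c_0,C_0$ such that, for $\mathcal M=\mathcal C(m,\rho)$ and $\epsilon\le c_0\rho$,
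\begin{equation}
\label{eq:modulus}
\omega_d(\nu)\le C\big\{2^{-d}+(C_0/\rho)^d\nu^{1/4}\big\}\qquad(d\le cp).
\end{equation}
Consequently, with probability at least $1-1/n$, the $\lceil\log n\rceil$-variate estimate satisfies
\[
\err(F,\hat F)\le C\Big\{e^{-cp}+\Big(\eta+\sqrt{\frac{\log n\,\log(ep)}{n}}\Big)^{\alpha}\Big\}.
\]
The positive constants $c,C,\alpha$ depend only on $m$ and $\rho$.
\end{theorem}

The proof attaches a long chain very weakly to one or two target variables. The chain amplifies the clean part of the data relative to the outliers. The weak link makes the amplified signal a first derivative of the distribution of the targets, up to unknown scalar factors.

\begin{proof}
The second claim follows from the first and Proposition \ref{prop:estimate}. Indeed, use the monotonicity of $\omega_d$, and apply \eqref{eq:modulus} with the integer part of $\min\{cp,\log(1/\nu)/(4\log(2C_0/\rho))\}$.

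It suffices to prove the bound \eqref{eq:modulus} when $d\ge2$ and $\|P-P'\|_{(d+2)}\le\nu\le c_0\rho$. By \eqref{eq:crude}, $\err(F,F')\le Cc_0\rho$. In this proof $c,C$ and the implied constants are absolute unless stated otherwise. We choose a small $\gamma$, then a large $\Lambda$, then a small $c_0$, all absolute, and we set $\gamma_0=\gamma/4$.

\emph{Step 1: adding noise.} Add independent centred normal variables to the coordinates, with the same variances under $P$ and $P'$. This does not increase $\|P-P'\|_{(d+2)}$. It preserves the contamination model, since it has the same effect as adding independent copies of the noise to $\vect Y$ and $\vect Z$.

Choose the variances so that the correlations of $F$ are multiplied by $\gamma/2$. Those of $F'$ are then multiplied by factors in $[\gamma/4,\gamma]$. The old loss is at most $C$ times the new one. With $\varrho=\gamma\rho/4$, both distributions now satisfy
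\[
|r_{jk}|\le\gamma\ \ (j\neq k),\qquad|r_{j,j+m}|\ge\varrho,\qquad|r_{jk}|\le\varrho\gamma^{|j-k|/m-1}\ \ (|j-k|\ge2m).
\]

\emph{Step 2: a weakly attached chain.} Fix a set $H_0$ of one or two target variables, and let $L=\lfloor(p-1)/(6m)\rfloor$. In the longest of the intervals into which $H_0$ divides $[1,p]$ there is a progression $i_1,\dots,i_L$ of step $\pm m$, with $i_l$ at distance $lm$ from $H_0$. Let $a_l$ be the largest absolute correlation, under $F$ or $F'$, between $i_l$ and a target. Then $a_1\ge\varrho$ and $a_l\le\gamma^l$.

Put $\tilde a_l=a_l\gamma^{-l/2}$ and $\tau=\varrho\Lambda^{-d}$. Let $l_0$ be the last index with $\tilde a_l>\tau$.
\begin{itemize}
\item If $\max_{l>l_0}\tilde a_l\ge\tau^3$, let $l_*$ attain this maximum and put $s=1$.
\item Otherwise, put $l_*=l_0$ and $s=\tau$.
\end{itemize}
We have $\gamma^{l_*/2}\ge\tilde a_{l_*}\ge\tau^3$, and hence $a_{l_*}\ge\tilde a_{l_*}^2$. With $a=sa_{l_*}$, it follows in both cases that
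\begin{equation}
\label{eq:weak}
a\le\tau,\qquad as\ge\tau^6,\qquad a_{l_*+l}\le as\,\gamma^{l/2}\quad(l\ge1).
\end{equation}
Also $l_*\le C(\rho)d$. So the variables $i_{l_*},\dots,i_{l_*+d-1}$ exist when $d\le c(m,\rho)p$. Rename them $1,\dots,d$, and give the targets different labels.

Let $x_{jk}$ be the correlations of this chain and $\Pi=\Pi_{1d}\ge\varrho^{d-1}$. By \eqref{eq:crude}, $\Pi$ and $\Pi'$ differ by a factor of at most $2^d$. Now add further noise to variable $1$, so that its correlations under $F$ are multiplied by $s$. Under $F'$ the factor is at most $1$ and lies in $[s/2,2s]$.

Standardize all the variables according to $F$, and use the tests \eqref{eq:u} on the chain. Let $b_l(v)$ be $1-\epsilon_l$ times the $v$-th Hermite coefficient of $u_l$ under $F$, and define $b'_l(v)$ in the same way under $F'$. For small $c_0$, both systems of weights satisfy the assumptions of Lemma \ref{lem:string}, with $\varrho$ in place of $\rho$, $\beta=1/2$ and any $|y_l|\le4\epsilon$. Part (d) of that lemma accounts for the extra noise.

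\emph{Step 3: removing the outliers.} Take a nonempty $H\subset H_0$, with tests $\mathbf 1_{(-\infty,t_h]}$ for $h\in H$, and let $I=H\cup[1,d]$. For a polynomial $M$, let $M^\circ$, $M_h$ and $M_H$ be its coefficients of $1$, $\xi_h$ and $\xi^H$, regarded as polynomials in the symbols of the chain. Then
\begin{equation}
\label{eq:quadratic}
(M^\circ)^2(\log M)_H=
\begin{cases}
M^\circ M_h,&H=\{h\},\\
M^\circ M_H-M_hM_{h'},&H=\{h,h'\}.
\end{cases}
\end{equation}
Put $\Gamma=(W^\circ W'^\circ)^2$. Taking four independent vectors, one for each factor, shows that $\Gamma=\E\prod_l(1+\xi_ly_l)$ for new random variables with $|y_l|\le4\epsilon$. Their distribution depends neither on $H$ nor on the $t_h$. By Proposition \ref{prop:factor},
\begin{align*}
\Gamma(K_H-K'_H)={}&\Gamma\,(\log W'-\log W)_H\\
&+e^{-2K^\circ-2K'^\circ}(M_P^\circ M_{P'}^\circ)^2(\log M_P-\log M_{P'})_H .
\end{align*}
By \eqref{eq:quadratic}, the first term is a sum of at most four terms $\E[w\prod_l(1+\xi_ly_l)]$ with $|w|\le1$. In the second, the exponential multiplies a quartic expression in the coefficients of $M_P$ and $M_{P'}$ that vanishes when they coincide. So \eqref{eq:tests} and \eqref{eq:K} give
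\begin{equation}
\label{eq:cancel}
|\langle\Gamma K_H\rangle-\langle\Gamma K'_H\rangle|\le4(4\epsilon)^d+C^d\nu ,
\end{equation}
where $\langle\cdot\rangle$ is now the coefficient of $\xi_1\cdots\xi_d$.

\emph{Step 4: the leading term.} We have
\[
\langle\Gamma K_H\rangle=\E\sum_{A\subset[1,d]}\pi_{H\cup A}\,\kappa_{H\cup A}\prod_{l\notin A}y_l .
\]
The terms with $A\subset\{1\}$ are $O((4\epsilon)^{d-1})$. Expand the others by \eqref{eq:diagram}, and sort the graphs by the number $v\ge1$ of edges between $H$ and the chain.

If $v=1$, that edge is a bridge. Let $J_H(\vect t)$ be the distribution function of $\kappa_H(F)$, and put $p_H=\prod_{h\in H}(1-\epsilon_h)$. Up to $O((4\epsilon)^{d-1})$, these graphs sum to $-\Psi_H(\vect t)$, where
\[
\Psi_H(\vect t)=p_H\sum_{h\in H}\alpha_h\frac{\partial J_H}{\partial t_h}(\vect t),\qquad
\alpha_h=\E\sum_lr_{hl}Q_{1l}.
\]
Here $r_{hl}$ and $Q_{1l}$ include the extra noise. The numbers $\alpha_h$ depend neither on $H$ nor on $\vect t$.

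Now let $v\ge2$. Since $A\not\subset\{1\}$, some edge joins $H\cup\{1\}$ to $[2,d]$. By \eqref{eq:weak}, we may extract a factor $2s$ and bound the remaining edge weights by $|x_{jk}|$ within the chain and by $2a\gamma^{(l-1)/2}$ between a target and site $l$. The sum over the choices of the $v$ edges is at most $(Ca)^v/v!$. The part inside $H$ contributes at most $\sum_{g\ge0}(2\gamma)^g2^{v/2}\sqrt{v!}$. The part inside the chain has at most $v$ components, and Lemma \ref{lem:count} applies to it. Since $a/\varrho\le\Lambda^{-d}$, the total is at most
\[
C^ds\,\Pi\varrho\sum_{v\ge2}(Ca/\varrho)^v\le C^d\,\Pi\,a^2s/\varrho .
\]

The same expansion holds for $F'$. Its leading term is $-\Psi'_H(\vect t')$, where $\Psi'_H$ is computed in the standard units of $F'$ and $t'_h=(t_h-\mu'_h)/\sigma'_h$.

Let $N=\max_{h\in H_0}\max(|\alpha_h|,|\alpha'_h|)$. Consider the target and the distribution that attain $a_{l_*}$. By Lemma \ref{lem:string}(d), the fixed sign of $Q_2$ and \eqref{eq:weak},
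\[
N\ge\big(\tfrac1{16}-C\sqrt\gamma\big)\,as\,\E U_1-(4\epsilon)^{d-1}\ge c\,8^{-d}\,as\,\Pi-(4\epsilon)^{d-1}.
\]
For a large absolute $C_3$, put
\[
\zeta=C_3^d\Big\{\frac\tau\varrho+\frac{(4\epsilon)^{d-1}+\nu}{\tau^6\varrho^{d-1}}\Big\}.
\]
Taking $\Lambda=16C_3$ and then $c_0$ small gives $\zeta\le C(\rho)\{16^{-d}+(C_0/\rho)^d\nu\}$. It remains to prove $\err(F,F')\le C\zeta^{1/4}$, and we may assume that $\zeta$ is small. Then $N\ge c\,8^{-d}as\,\Pi$, and \eqref{eq:cancel} with the bounds above gives
\begin{equation}
\label{eq:shape}
\sup_{\vect t}|\Psi_H(\vect t)-\Psi'_H(\vect t')|\le\zeta N\qquad\text{for every nonempty }H\subset H_0 .
\end{equation}

\emph{Step 5: reading off the parameters.} First take $H_0=H=\{h\}$, so that $\Psi_H=p_H\alpha_h\varphi$. By \eqref{eq:shape}, $\log\varphi(t')-\log\varphi(t)$ is constant on $[-1,1]$ up to $O(\zeta)$. Hence $\mu'_h=O(\zeta)$ and $\sigma'_h=1+O(\zeta)$. This holds for every variable.

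Next take two targets, with correlation $r$ under $F$ and $r'$ under $F'$. We can now replace $\vect t'$ by $\vect t$ in \eqref{eq:shape}, at a cost $O(\zeta N)$. The one-element sets give $p_{\{h\}}\alpha_h-p'_{\{h\}}\alpha'_h=O(\zeta N)$. So one target $h$ has $|\alpha_h|,|\alpha'_h|\ge N/2$. Call the other target $h'$.

For $H=H_0$, the function $(\Psi_H-\Psi'_H)/N$ is both $O(\zeta)$ and $O(e^{-|\vect t|^2/4})$. Its integral against a fixed polynomial is therefore $O(\sqrt\zeta)$. By \eqref{eq:diagram},
\[
J_H(\vect t)=\sum_{v\ge1}\frac{r^v}{v!}\varphi^{(v-1)}(t_h)\,\varphi^{(v-1)}(t_{h'}).
\]
Integrating against $\He_v(t_h)\He_{v-1}(t_{h'})$ for $v=1,2$ gives
\[
wr=w'r'+O(\sqrt\zeta),\qquad wr^2=w'r'^2+O(\sqrt\zeta),
\]
where $w=p_H\alpha_h/N$ and $w'=p'_H\alpha'_h/N$ are bounded away from zero. It follows that $r(r-r')$ and $r'(r-r')$ are $O(\sqrt\zeta)$. Subtracting, $(r-r')^2=O(\sqrt\zeta)$.
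\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Autoregressive and moving average correlations}
\label{subsec:arma}

The AR(1) matrix $r_{jk}=\rho^{|j-k|}$ and the tridiagonal MA(1) matrix with $r_{j,j+1}=\rho$ both satisfy \eqref{eq:chain} with $\gamma=\rho$. For either one, let $\epsilon_c(\rho)$ be the supremum of the levels at which $\omega_p(0)\to0$ as $p\to\infty$ in the location model. Theorem \ref{thm:threshold} gives
\[
\lim_{\rho\to0}\frac{\epsilon_c(\rho)}{\rho}=\sqrt{\frac8{\pi e}} .
\]
For small $\rho$, both location models lie in $\mathcal C(1,\rho)$. So the condition $\epsilon\le c_0\rho$ of Theorem \ref{thm:consistency} is optimal up to the value of $c_0$.

More generally, let $r_{jk}=r(|j-k|)$, where $r(k)$ decays exponentially and is nonzero for some $k\ge1$. Then the distribution belongs to some $\mathcal C(m,\rho)$, with $m$ and $\rho=|r(m)|$ independent of $p$. If $r$ has finite support, take for $m$ its last nonzero lag. Otherwise choose $s<1$ with $r(k)s^{-k}\to0$, choose $m_0$ with $s^{m_0}\le\gamma_0$, and let $m$ maximize $|r(k)|s^{-k}$ over $k\ge m_0$. For $k\ge m$ we get
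\[
|r(k)|\le\rho s^{k-m}\le\rho\gamma_0^{k/m-1}.
\]
Thus Theorem \ref{thm:consistency} covers every stationary ARMA correlation other than white noise. White noise must be excluded, by Proposition \ref{prop:fixed}.

\subsection{Replacement outliers in a single time series}

Let $(Y_t)$ be a stationary causal Gaussian ARMA process whose correlations belong to $\mathcal C(m,\rho)$. As in the replacement model of \citet{Martin1986}, we observe
\[
X_t=(1-B_t)Y_t+B_tz_t,\qquad t=1,\dots,n.
\]
Suppose that the $B_t$ are independent Bernoulli variables, independent of $(Y_t)$, with a common parameter at most $\epsilon=c_0\rho$. The sequence $(z_t)$ is arbitrary and nonrandom. Then the mean, the variance and any fixed number of autocorrelations can be estimated with error $O_P(n^{-\alpha})$ for some $\alpha>0$, uniformly in $(z_t)$.

To see this, treat the windows of length $p=\lceil\log n\rceil$ as rows, and let $F$ be the distribution of $(Y_1,\dots,Y_p)$. The average $P$ of the distributions of these rows belongs to $\Nb(F)$, with $G$ the empirical distribution of the windows of $(z_t)$. The process $(Y_t)$ is $\beta$-mixing at a geometric rate \citep{Mokkadem1988}. Group the windows by their starting time modulo $p+\lceil\log^2n\rceil$. The windows in each group are independent up to a total variation error, and these errors sum to $o(1)$.

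The bounds in the proof of Proposition \ref{prop:estimate} hold for independent rows that are not identically distributed. Applying them to each group gives $\|\hat F_n-P\|_{(p)}=O_P(\sqrt{\log^3n/n})$. Now use the $p$-variate estimate, and apply \eqref{eq:modulus} with $d$ a small multiple of $\log n$.

\section{Conclusions}
\label{sec:conclusions}

The value of high-dimensional margins is governed by the ratio between the contamination level and the correlation. On a weakly correlated chain with $\epsilon$ above $c_*\rho$, no procedure improves on the order of the bias of the coordinate-wise median. Below that level, each further variable multiplies the optimal bias by about $\epsilon/(c_*\rho)$. No fixed dimension then gives consistency, while a dimension of order $\log n$ does.

These results describe the information in the data, and they have limits. The estimate is not claimed to be fast to compute, and it requires the class $\mathcal C(m,\rho)$ to be specified. The constant $c_*$ is established for known scatter in the limit of weak correlation, and we have not tried to make $c_0$ numerically useful. The upper bounds use the independence of $\vect Y$, $\vect Z$ and the $B_j$, so they do not cover outliers chosen after seeing the clean values. It remains open whether a rule that flags and deletes cells can attain the same bias, and what the critical level is on graphs other than a chain.

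\end{document}
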